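# Approximation of Functions over Redundant Dictionaries Using One Greedy Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a signal $\mathbf A\in\mathbb R^N$ and a dictionary of unit vectors, one would like to combine $B$ of the vectors so as to come nearly as close to $\mathbf A$ as the best such combination does. Gilbert, Muthukrishnan and Strauss showed how to do this when the dictionary has coherence $\mu<1/(32B)$. Their algorithm has two phases, and its error is within a factor $\sqrt{1+2064\mu B^2}$ of optimal.

We give a short, elementary proof of their theorem with the smaller factor $\sqrt{1+50\mu B}$. The algorithm is just $B$ iterations of orthogonal matching pursuit. One induction shows that each of its coefficients stays nearly as large as every remaining correlation, and expanding one square then gives the bound. The order $\mu B$ is best possible for this algorithm. The argument tolerates inexact greedy choices, so it also yields a fast implementation for a preprocessed dictionary.

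## 1 Introduction

**1.1 Background on Sparse Approximation.** Let $\mathcal D=\{\phi_i\}_{i\in I}$ be a finite family of unit vectors spanning $\mathbb R^N$. It has *coherence* $\mu$ if $|\langle\phi_i,\phi_j\rangle|\le\mu$ whenever $i\ne j$. A *$B$-term representation* is a linear combination of at most $B$ of the $\phi_i$. We write $\mathbf R_{\rm opt}$ for one closest to $\mathbf A$ in the Euclidean norm, and $\delta=\|\mathbf A-\mathbf R_{\rm opt}\|$ for its error.

Our subject is the following theorem of Gilbert, Muthukrishnan and Strauss [6, Theorem 2.1]. When $\mu B<1/32$, a number of greedy iterations polynomial in $B$ suffices to produce a $B$-term representation $\mathbf R$ with

$$\|\mathbf A-\mathbf R\|\le\sqrt{1+2064\mu B^2}\;\delta. \tag{1.1}$$

Their Theorem 2.2 speeds up the iterations by preprocessing the dictionary.

**1.2 State of the Art.** The proof in [6] has four parts:

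1. Small sets of dictionary vectors are replaced by nearby orthonormal systems.
2. A first phase is shown to choose only optimal vectors until the error is $O(\sqrt B)\,\delta$.
3. A second phase is shown to lose only a small fraction of the remaining energy.
4. The two estimates are joined, and every possible switching time is tried.

Tropp, Gilbert, Muthukrishnan and Strauss [14] sharpened the two-phase method and extended it to dictionaries that are incoherent on average. Das and Kempe [3] obtained a comparable guarantee for forward regression. To our knowledge, the excess in both bounds is still of order $\mu B^2$. (We describe the bounds of these two papers from memory.)

For the first phase alone, Tropp [13] proved the factor $\sqrt{1+6B}$ when $\mu B\le1/3$. Livshitz [9] proved the factor $3$ when $\mu B\le 1/20$, but with $2B$ terms. Neither result implies (1.1).

**1.3 Local Search Heuristics.** Two kinds of local search matter here.

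- *Orthogonal matching pursuit* (OMP) [10] repeatedly adds the dictionary vector most correlated with the residual, and refits by least squares. It is the first phase in [6].
- *Hard thresholding and replacement methods* [1, 2, 5, 8, 11, 16] also discard vectors with small coefficients. Their analyses weigh those coefficients against the correlations of the vectors still missing. The resulting iteration bounds typically depend on the signal or on an additive error target, whereas the bound in [6] depends on $B$ alone.

We apply the second kind of analysis to the first kind of algorithm.

**1.4 Our Contributions.**

- We prove that $B$ iterations of OMP leave error at most $\delta/(1-12\mu B)$ whenever $\mu B<1/12$ (Theorem 2.1). This implies (1.1) throughout its range, with $50\mu B$ in place of $2064\mu B^2$. The proof uses none of the four parts above and quotes no outside result.
- We deduce a fast $(1+\epsilon)$-approximation under the hypothesis $\mu B=O(\epsilon)$, where [6] requires $\mu B^2=O(\epsilon)$ (Theorem 2.2). The time per signal is $N(B\log|\mathcal D|/\epsilon)^{O(1)}$, as announced in [6, §1.4].

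One qualification applies to the second item. Our preprocessing is polynomial in $|\mathcal D|$ with an exponent that depends on $B/\epsilon$. In [6] this cost is written $(B|\mathcal D|/\epsilon)^{O(1)}$, but the nearest neighbor structures invoked there also have exponents that grow with the required accuracy. We read the statement in that sense, and do not prove it with an absolute exponent.

**1.5 Technical Overview.** Give each dictionary vector a *score*: its coefficient if it has been chosen, and its correlation with the residual otherwise. Over an orthonormal basis the scores never change, and OMP is optimal because it takes the $B$ largest in magnitude. At coherence $\mu$, an iteration moves each score by at most $2\mu$ times the current largest correlation. The chosen scores therefore remain almost the largest, and this is enough for near-optimality.

The ingredients have precedents. The closest is the work of Livshitz [9, Lemmas 3 and 4], who bounds the change in the coefficients and in the largest correlation during one iteration. Our Lemma 2.2 merges those two estimates and accumulates them into an invariant. The score vector is the one thresholded in [2, 5], and its two-case description appears in [8, (3)]. Pairing missing vectors with superfluous ones is familiar from [1, 8, 11, 16]. What we add is the observation that OMP, which discards nothing, already satisfies the hypothesis that this pairing needs.

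## 2 Representation over Redundant Dictionaries

**2.1 Small Coherence Dictionary.** Let $\Phi$ be the matrix with columns $\phi_i$, and put $E=\mathrm{Id}-\Phi^{T}\Phi$. Coherence enters only through the following standard estimates. Nothing in §§2.1–2.3 requires $\mathcal D$ to span the space.

LEMMA 2.1. *Every $h\in\mathbb R^I$ satisfies $\|Eh\|_\infty\le\mu\|h\|_1$. If $h$ has at most $2B$ nonzero entries, then $\|\Phi h\|^2\ge(1-2\mu B)\|h\|^2$.*

*Proof.* The entries of $E$ have magnitude at most $\mu$, which gives the first claim. By that claim and Cauchy–Schwarz,
$$\|h\|^2-\|\Phi h\|^2=\langle h,Eh\rangle\le\mu\|h\|_1^2\le2\mu B\|h\|^2.\qquad\blacksquare$$

**2.2 Overall Algorithm.** We allow a slack $\gamma\ge0$ in the greedy choice, as in Temlyakov's weak greedy algorithms [12]. A reader interested only in (1.1) may set $\gamma=0$. Assume that

$$t:=\gamma+6\mu B<1/2 .$$

OMP keeps a set $\Lambda\subseteq I$, initially empty, and a vector $x$ that minimizes $\|\mathbf A-\Phi x\|$ among vectors supported on $\Lambda$. Write

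$$r=\mathbf A-\Phi x,\qquad m=\max_i|\langle r,\phi_i\rangle| .$$

An iteration adds to $\Lambda$ an index $\ell$ with $|\langle r,\phi_\ell\rangle|\ge(1-\gamma)m$, and recomputes $x$. After $B$ iterations the output is $\mathbf R=\Phi x$.

If $m=0$ at an earlier point, we stop: $\Phi x$ is then the projection of $\mathbf A$ onto the span of $\mathcal D$, so it is optimal. Otherwise each $\ell$ is new, because least squares makes $r$ orthogonal to $\phi_j$ for all $j\in\Lambda$. The same orthogonality shows that the vector of *scores*,

$$z=x+\Phi^Tr=\Phi^T\mathbf A+Ex, \tag{2.1}$$

has $z_i=x_i$ for $i\in\Lambda$ and $z_i=\langle r,\phi_i\rangle$ for $i\notin\Lambda$.

**2.3 Algorithm Details**

**2.3.1 The Invariant.** We first show that no coefficient falls much below the largest correlation.

LEMMA 2.2. *After $k\le B$ iterations, $|x_j|\ge(1-\gamma-4\mu k)\,m$ for every $j\in\Lambda$.*

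*Proof.* For $k=0$ there is nothing to prove. Assume the claim for some $k<B$, and put $\theta=1-\gamma-4\mu k$. Let the next iteration add $\ell$, and let primes denote the values after it.

Put $\Delta=\|z'-z\|_\infty$. The vector $x'-x$ vanishes off $\Lambda'$. On $\Lambda'$ it equals $z'-z$, apart from an extra term $z_\ell$ in coordinate $\ell$. Since $z'-z=E(x'-x)$ by (2.1), Lemma 2.1 gives

$$\Delta\le\mu\|x'-x\|_1\le\mu(B\Delta+m).$$

As $\mu B\le1/2$, it follows that $\Delta\le2\mu m$.

Before the iteration, the scores on $\Lambda'=\Lambda\cup\{\ell\}$ had magnitude at least $\theta m$, and the others had magnitude at most $m$. Hence $m'\le(1+2\mu)m$, and for $j\in\Lambda'$,

$$|x'_j|\ge(\theta-2\mu)m\ge(\theta-4\mu)(1+2\mu)m\ge(\theta-4\mu)m'.$$

The last two steps use $0\le\theta-4\mu\le1$. $\blacksquare$

**2.3.2 Putting it All Together**

THEOREM 2.1. *Let $\mathcal D$ have coherence $\mu$, and let $t=\gamma+6\mu B<1/2$. For every signal $\mathbf A$, OMP returns in at most $B$ iterations a $B$-term representation $\mathbf R$ with*

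$$\|\mathbf A-\mathbf R\|\le\frac{\delta}{1-2t}.$$

*In particular, if $\gamma=0$ and $\mu B<1/32$, then $\|\mathbf A-\mathbf R\|\le\sqrt{1+50\mu B}\;\delta$.*

*Proof.* We may assume that OMP did not stop early, so $|\Lambda|=B$. Write $\mathbf R_{\rm opt}=\Phi y$, where $y$ has support $S$ and $|S|\le B$. Put $h=y-x$ and $\rho=\|r\|$. Since $\mathbf A-\mathbf R_{\rm opt}=r-\Phi h$, we have $\|\Phi h\|\le\rho+\delta$ and

$$\rho^2-\delta^2=2\langle r,\Phi h\rangle-\|\Phi h\|^2. \tag{2.2}$$

Only indices in $S\setminus\Lambda$ contribute to $\langle r,\Phi h\rangle=\sum_ih_i\langle r,\phi_i\rangle$. There are at least as many indices $j$ in $\Lambda\setminus S$. By Lemma 2.2, each of these has $|h_j|=|x_j|\ge\theta m$, where $\theta=1-\gamma-4\mu B$. Therefore

$$2\theta\langle r,\Phi h\rangle\le\sum_{i\in S\setminus\Lambda}\left(h_i^2+\theta^2m^2\right)\le\sum_{i\in S\setminus\Lambda}h_i^2+\sum_{j\in\Lambda\setminus S}h_j^2\le\|h\|^2 .$$

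Since $\theta(1-2\mu B)\ge1-t$, Lemma 2.1 turns this into $2\langle r,\Phi h\rangle\le\|\Phi h\|^2/(1-t)$. Now (2.2) gives

$$\rho^2-\delta^2\le\frac t{1-t}\|\Phi h\|^2\le\frac t{1-t}(\rho+\delta)^2 .$$

If $\rho=0$ we are done. Otherwise divide by $\rho+\delta$ and rearrange to get $(1-2t)\rho\le\delta$.

For the last assertion, note that $(1-12s)^{-2}\le1+50s$ holds at $s=0$ and at $s=1/32$, and hence between them by convexity. $\blacksquare$

This completes the proof of (1.1).

**2.4 Fast Implementation.** A table lookup finds the largest correlation only up to a small multiple of $\|r\|$. We check that this suffices.

COROLLARY 2.1. *Let $\gamma>0$, $t=\gamma+6\mu B<1/2$ and $\eta=\gamma^2/B$. The bound $\|\mathbf A-\mathbf R\|\le\delta/(1-2t)$ still holds if each iteration chooses any $\ell$, new or not, with $|\langle r,\phi_\ell\rangle|\ge m-\eta\|r\|$.*

*Proof.* If $\eta\|r\|\le\gamma m$ at the start of every iteration, Theorem 2.1 applies. Otherwise consider a moment when $m<\gamma\|r\|/B$, and define $h$ and $\rho$ at that moment as above. At most $B$ indices contribute to $\langle r,\Phi h\rangle$, so (2.2) and Lemma 2.1 give

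$$\rho^2-\delta^2\le2m\sqrt B\,\|h\|-\tfrac12\|h\|^2\le2Bm^2\le2\gamma^2\rho^2\le2t\rho^2 .$$

Thus $\delta\ge\sqrt{1-2t}\,\rho\ge(1-2t)\rho$ already, and later iterations cannot increase the error. $\blacksquare$

Next we project to low dimension and search there. This plan comes from [6], where the use of nearest neighbors is also credited to Indyk. For the search we use a grid table in the manner of Indyk and Motwani [7]. We count operations on real numbers, including rounding, at unit cost. We quote one standard result.

FACT (Gaussian subspace embedding; see [15, §2.1]). *There is an absolute constant $C$ with the following property. Let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $s$, let $0<\eta,p<1$, and let $d\ge C\eta^{-2}(s+\log(1/p))$. If $\Pi$ is a $d\times N$ matrix of independent centered Gaussians of variance $1/d$, then with probability at least $1-p$,*

$$(1-\eta)\|v\|^2\le\|\Pi v\|^2\le(1+\eta)\|v\|^2\quad\text{for all }v\in V. \tag{2.3}$$

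THEOREM 2.2. *Let $\mathcal D$ span $\mathbb R^N$ and have coherence $\mu$, with $|\mathcal D|\ge2$. Let $0<\epsilon\le1$ and $100\mu B\le\epsilon$. After randomized preprocessing in time and space $|\mathcal D|^{{\rm poly}(B/\epsilon)}$, one can compute for any fixed signal, with probability at least $1-1/|\mathcal D|$, a $B$-term representation of error at most $(1+\epsilon)\delta$. The computation takes $d=O(B^3\epsilon^{-4}\log|\mathcal D|)$ inner products with the signal and $d^{O(1)}$ further operations.*

*Proof.* Put $\gamma=\epsilon/20$ and $\eta=\gamma^2/B$.

*Projection.* At most $|\mathcal D|^{B+1}$ subspaces are spanned by $\mathbf A$ and $B+1$ dictionary vectors, repetitions allowed. Apply the Fact with $s=B+2$ and $p=|\mathcal D|^{-B-2}$. With $d$ and the probability as stated, (2.3) holds on all these subspaces. By polarization, $\Pi$ then changes each $\langle\phi_i,\phi_j\rangle$ by at most $\eta$. So the unit vectors $\tilde\phi_i=\Pi\phi_i/\|\Pi\phi_i\|$ have coherence $(\mu+\eta)/(1-\eta)\le\tilde\mu:=2\mu+2\eta$.

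*Table.* For each point $g$ of the grid $(\eta/\sqrt d)\mathbb Z^d$ with $\|g\|\le2$, store an index maximizing $|\langle g,\tilde\phi_i\rangle|$. The grid cells centered at these points lie in the ball of radius $3$, whose volume is at most $(13/\sqrt d)^d$. There are thus at most $(13/\eta)^d=|\mathcal D|^{{\rm poly}(B/\epsilon)}$ entries. They can be listed in lexicographic order, one coordinate at a time. Since $N\le|\mathcal D|$, the preprocessing cost is as claimed.

*Query.* Run OMP on $\Pi\mathbf A$ over $\{\tilde\phi_i\}$, stopping if $r=0$. To choose $\ell$, round $r/\|r\|$ to the nearest grid point and find its entry by binary search. Rounding moves the vector by at most $\eta/2$, so $|\langle r,\tilde\phi_\ell\rangle|\ge m-\eta\|r\|$. Each iteration costs $d^{O(1)}$ operations. Output $\mathbf R=\sum_ix_i\phi_i/\|\Pi\phi_i\|$, so that $\Pi\mathbf R=\sum_ix_i\tilde\phi_i$.

*Error.* With $\tilde t=\gamma+6\tilde\mu B$ we have $\eta+2\tilde t\le2\gamma+24\mu B+25\gamma^2\le\epsilon/2$. Corollary 2.1 gives $(1-2\tilde t)\|\Pi(\mathbf A-\mathbf R)\|\le\|\Pi(\mathbf A-\mathbf R_{\rm opt})\|$. Applying (2.3) to both sides,

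$$\|\mathbf A-\mathbf R\|\le\sqrt{\frac{1+\eta}{1-\eta}}\,\frac{\delta}{1-2\tilde t}\le\frac{\delta}{(1-\eta)(1-2\tilde t)}\le\frac\delta{1-\epsilon/2}\le(1+\epsilon)\delta.\qquad\blacksquare$$

## 3 Special Dictionaries

**3.1 Spikes and Sinusoids.** The proof of Theorem 2.1 works over $\mathbb C^N$ if transposes become adjoints, squares become squared moduli, and $\langle r,\Phi h\rangle$ is replaced by its real part. The union of the standard and Fourier bases has coherence $1/\sqrt N$. For $0<\epsilon\le1$, OMP is therefore within a factor $1+\epsilon$ of optimal whenever $B\le\epsilon\sqrt N/24$. The bound (1.1) guarantees this only for $B=O(\sqrt\epsilon\,N^{1/4})$.

**3.2 A Tight Dictionary.** Suppose $\lambda:=1-\mu(B-1)>0$. In $\mathbb R^{2B}$, take orthonormal vectors $u_1,\dots,u_B$. In their orthogonal complement, take unit vectors $v_1,\dots,v_B$ with pairwise inner products $-\mu$. These exist because the prescribed Gram matrix has least eigenvalue $\lambda$. Together the $2B$ vectors form a dictionary of coherence $\mu$. Let

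$$\mathbf A=\sum_iu_i+\lambda^{-1}\sum_iv_i .$$

Every dictionary vector has correlation $1$ with $\mathbf A$, and choosing some $u_i$ changes no other correlation. So OMP may choose all the $u_i$, leaving squared error $B/\lambda$. An arbitrarily small increase in the coefficients of the $u_i$ forces it to do so. Choosing all the $v_i$ instead leaves squared error $B$.

The ratio is $1/\lambda\ge1+\mu(B-1)$. For $B\ge2$, the order $\mu B$ in Theorem 2.1 therefore cannot be improved for OMP.

## 4 Concluding Remarks

The second phase in [6] is unnecessary, because the first phase is near-optimal when run to the end. The analysis is short because it never asks whether a chosen vector belongs to an optimal representation. A wrong choice has a coefficient large enough to pay for nearly all of the vector it displaced.

We have not optimized the constants. In particular, our argument needs $\mu B<1/12$, while OMP recovers exact $B$-term signals whenever $\mu(2B-1)<1$ [4, 13]. It would be interesting to determine the best approximation factor over that whole range.
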